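# The Exact Cost of Incremental Passivity for Neural Networks that Keep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network under training is a dynamical system whose states are its weights. Lyapunov-based defenses against adversarial attacks confine the increments of a network to a cone once the weights are frozen. We ask how much accuracy is lost when the same condition is imposed on the learning system itself. For a regular network with $p$ parameters and a cone with slopes $a<0$ and $b>1$, the smallest cumulative squared error over $T$ rounds is asymptotic to $V(a,b)\,p\log T$. The minimum is over all nonlinear learning rules, and we determine $V$, which does not depend on the network. Robustness is asymptotically free exactly when $b\ge2$. For networks that are linear in their trainable weights we treat every cone. Output strict passivity with index $\frac12\le\delta<1$ costs the factor $1/(4\delta(1-\delta))$, unit gain raises the error to order $T^{1/3}$, and a positive input passivity index makes learning impossible.

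## 1. Introduction

In an online regression task, a learner receives contexts $v_t$ and noisy signals $u_t=h_\theta(v_t)+\xi_t$, where $h_\theta$ is a network with unknown weights $\theta\in\mathbb R^p$. Its outputs $y_t$ should be close to $h_\theta(v_t)$. An adversary who adds a perturbation $\Delta$ with $\|\Delta\|_2\le\epsilon$ to the stream $u$ changes the learned weights, and so changes every later output. The learner is robust if the resulting change in the whole stream $y$ is controlled by $\Delta$.

Rahnama, Nguyen and Raff [10] describe a layer as a system $\dot x=f(x,u)$, $y=h(x,u)$, in which $x$ holds the weights and $f$ is the training rule. They measure robustness by incremental passivity indices $(\delta,\nu)$, or equivalently by a cone. They then set $f$ aside and study the trained layer. Here we keep $f$ and ask: *which indices can a system have while it is learning, and how fast can it then learn?* The two demands conflict, because averaging out noise requires a long memory, and a long memory lets a perturbation act for a long time.

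We make three contributions. We construct a cascade of least squares filters that attains the optimal trade-off for a linear trainable layer. We prove that no nonlinear learning rule does better, and that the same constant governs nonlinear networks. Finally, we compute this constant and find the cones for which logarithmic error is impossible.

## 2. Related work

Without a robustness constraint, the rate $p\log T$ is classical [1, 11, 13]. The running mean has $\ell_2$ gain $2$ by Hardy's inequality, and it lies in the cone $[0,2]$ by [2]. Hassibi and Kailath [5] proved that the filtered error of recursive least squares amplifies disturbance energy by at most four. These results concern the point of our trade-off at which the constraint stops binding. The LMS algorithm attains amplification one [6].

The closest work is mixed least-mean-squares/$H^\infty$ adaptive filtering [4], which recursively minimizes a mean square error under a bound on the amplification of the total disturbance. For a nonlinear filter that bound is not incremental. The noise alone has energy of order $T$, so the bound does not isolate the effect of a small attack. Our constraint compares every two streams, and we find the optimal cumulative error under it. For linear time-invariant control, mixed $H_2/H_\infty$ optima are non-rational when the constraint is active [9], and they are characterized in the frequency domain in [8]. Our scalar extremal problem belongs to that family, but our learners are time-varying and nonlinear, and the reduction to a scalar problem is the main step. Simultaneous control of operator and Hilbert–Schmidt norms for triangular operators appears in [7]. Our proofs also use von Neumann's inequality [12], the integration by parts behind the van Trees inequality [3], Le Cam's idea of linearizing at a pilot estimate, and the standard truncation of a modulus by an outer function. From [10] we take only the model and the definitions.

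## 3. Preliminaries and Motivation

The contexts $v_t$ are independent with law $P$. The noises $\xi_t$ are independent standard Gaussians, independent of the contexts. The weights lie in a closed ball $\Theta\subset\mathbb R^p$ of positive radius. A *learner* $H$ is a sequence of measurable maps
$$y_t=H_t(v_1,\dots,v_t;\,u_1,\dots,u_t).$$
Its internal state is unrestricted, and it may know $P$ and the architecture. Table 1 relates this setting to control theory.

| Symbol | In control theory | In this paper |
|---|---|---|
| $u$ | input signal | stream that drives learning, open to attack |
| $v$ | scheduling signal | contexts, not attacked |
| $x$ | state | weights and other memory of the learner |
| $y$ | output signal | estimates of $h_\theta(v_t)$ |

*Table 1. For a layer that learns a running mean, $h_\theta=\theta$ and $u$ is the only input.*

**Definition 1** [10, 14]. Let $a\le b$, $c=(a+b)/2$ and $r=(b-a)/2$. A learner lies in the *cone* $[a,b]$ if, for every context sequence and every two streams in $\mathbb R^T$, the differences of inputs and outputs satisfy
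$$\|\Delta y-c\,\Delta u\|_2\le r\,\|\Delta u\|_2 .$$

**Remark 1.** The cone $[-\gamma,\gamma]$ means incremental gain at most $\gamma$. A learner in this cone with expected error $R$ has expected error at most $(\sqrt R+\gamma\epsilon)^2$ under any attack of norm $\epsilon$. For $\delta>0$ and $\delta\nu\le\frac14$, the passivity inequality
$$\Delta u^\top\Delta y-\delta\|\Delta y\|^2-\nu\|\Delta u\|^2\ge0$$
is the cone whose slopes are the roots of $\delta s^2-s+\nu$.

We study the minimax risk
$$R_T(a,b)=\inf_{H\text{ in }[a,b]}\ \sup_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\big(y_t-h_\theta(v_t)\big)^2 .$$

**Definition 2.** A measurable family $h_\theta(v)$, defined for $\theta$ near $\Theta$, is a *regular network* if:

1. $h_\theta(v)$ is bounded by $L$ and is $L$-Lipschitz in $\theta$, for some $L$.
2. For each $\theta\in\Theta$ and $P$-almost every $v$, it is $C^1$ in the weights near $\theta$.
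3. The map $\theta\mapsto h_\theta\in L^2(P)$ is injective on $\Theta$, and $J_\theta=\mathbb E\,\nabla h_\theta\nabla h_\theta^\top$ is nonsingular.

It is *linear* if $h_\theta(v)=\phi(v)^\top\theta$.

**Remark 2.** Kinks are allowed. A Leaky ReLU neuron $\sigma(\theta^\top v)$, with $v$ uniform on a ball and $0\notin\Theta$, is regular. For deeper networks, condition 3 requires that redundant parameters have been fixed. By dominated convergence, $\theta\mapsto h_\theta$ is $C^1$ as a map into $L^2(P)$.

Let $H^2$ be the Hardy space of the unit disc, with $\|\sum k_jz^j\|^2=\sum|k_j|^2$.

**Definition 3.** Let $a\le0$ and $b>1$. A function $k\in H^2$ is *admissible* if $k(0)=1$ and its *symbol* $g(z)=(1-z)k(z)$ satisfies $|g(z)-c|\le r$ for $|z|<1$. Set
$$V(a,b)=\min\{\|k\|^2:\ k\text{ admissible}\}.$$

Theorem 3 shows that the minimum is attained by a bounded function with real coefficients.

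## 4. Theoretical Analysis and Main Results

### 4.1 The analysis of a single trainable layer

**Theorem 1.** *Let $a\le0$ and $b>1$. There is a learner in the cone $[a,b]$, linear in $u$ and independent of $T$, with the following property. For every deterministic feature sequence $\phi_t\in\mathbb R^p$, every $\theta\in\mathbb R^p$ and $u_t=\phi_t^\top\theta+\xi_t$,*
$$\mathbb E\sum_{t\le T}(y_t-\phi_t^\top\theta)^2\le V(a,b)\log\det\Big(I+\sum_{t\le T}\phi_t\phi_t^\top\Big)+(b-a)^2|\theta|^2 .$$

*Proof in Appendix A.*

**Remark 3.** Let $E$ be the filter that returns the normalized residuals of recursive least squares. The learner is $y=\sum_jg_jE^ju$, where $\sum g_jz^j$ is the optimal symbol. It is therefore a cascade of identical filters, with a weighted connection from each stage to the output. Only these weights depend on the cone.

### 4.2 The analysis of an entire network

**Theorem 2.** *For every regular network and all $a\le0$, $b>1$,*
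$$\liminf_{T\to\infty}\frac{R_T(a,b)}{\log T}\ge p\,V(a,b).$$
*If $a<0$, or if the network is linear, then*
$$\lim_{T\to\infty}\frac{R_T(a,b)}{\log T}=p\,V(a,b).$$

*Proof in Appendices B and C.*

**Remark 4.** The architecture enters only through $p$. The cone condition must hold on all streams, including those that no choice of weights explains, yet the curvature of the model costs nothing at leading order. For $a<0$, the learner of Appendix C computes $y_t$ before seeing $u_t$, so the result also holds for prediction.

### 4.3 The dependence on the cone

For $\lambda\ge1$ put $F_\lambda(z)=\lambda(1-z)-c$. Let $O_\lambda$ be the outer function with $O_\lambda(0)>0$ and boundary modulus $\min(1,r/|F_\lambda|)$.

**Theorem 3.** *Let $a\le0$. If $b\ge2$, then $V(a,b)=1$. If $1<b<2$, then $V(a,b)>1$, some $\lambda>1$ solves $(\lambda-c)O_\lambda(0)=1-c$, and the unique optimal symbol is*
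$$g=c+F_\lambda O_\lambda .$$
*In particular, for $1<b<2$,*
$$V(0,b)=\frac{b^2}{4(b-1)},\qquad V(-b,b)=\frac{b^2(\alpha+\sin\alpha\cos\alpha)}{2\pi\sin^2\alpha},$$
*where $\alpha\in(0,\pi/2)$ solves $\int_0^\alpha s\cot s\,ds=\frac\pi2\log b$.*

*Proof in Appendix D.*

**Theorem 4.** *If $a>0$ or $b<1$, then $R_T(a,b)\asymp T$ for every regular network. If $a\le0$ and $b=1$, then $R_T(a,b)\asymp T^{1/3}$ for every linear regular network.*

*Proof in Appendix E.*

Remark 1 translates these results into passivity indices.

**Corollary 1.** *For a linear regular network and indices with $\delta>0$ and $\delta\nu\le\frac14$, the minimax risk is as follows.*

| Indices | Risk |
|---|---|
| $\nu>0$ or $\delta+\nu>1$ | $\asymp T$ |
| $\nu\le0$, $\delta+\nu=1$ | $\asymp T^{1/3}$ |
| $\nu\le0$, $\delta+\nu<1$, $4\delta+\nu>2$ | $\sim V\,p\log T$ with $V>1$ |
| $\nu\le0$, $4\delta+\nu\le2$ | $\sim p\log T$ |

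*For $\nu=0$ and $\frac12\le\delta<1$, the factor is $V=1/(4\delta(1-\delta))$.*

**Remark 5.** For frozen layers, [10] recommends that both indices be positive. That choice is unavailable to a learner, because a causal system with $\nu>0$ must pass a fixed fraction of the current noise to its output.

## 5. Numerical Values

Table 2 evaluates the formulas of Theorem 3. Lowering the gain from $2$ to $1.5$ costs about seven percent in risk. As $b\downarrow1$, the formulas give $V(-b,b)\sim2/(\pi^2(b-1))$ and $V(0,b)\sim1/(4(b-1))$.

| $b$ | 1.01 | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|
| Gain bound, $V(-b,b)$ | 20.77 | 2.57 | 1.40 | 1.07 | 1 |
| Passivity, $V(0,b)$ | 25.50 | 3.03 | 1.56 | 1.13 | 1 |

*Table 2. The factor by which robustness multiplies the optimal risk.*

## 6. Conclusion

We determined the trade-off between incremental robustness and accuracy for systems whose weights are still being learned. It is governed by one function of the cone, and full statistical efficiency requires an upper slope of at least $2$. For nonlinear networks we have not settled the boundary cones $a=0$ and $b=1$, and our construction is not computationally efficient. Attacks on the contexts are outside the model.

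## Appendix A. Proof of Theorem 1

Matrix norms are operator norms unless marked $F$ for Frobenius. Integrals over the unit circle use normalized arc length.

On rounds with $\phi_t=0$ we output zero, which has no error and is allowed because $|c|\le r$. Delete these rounds. Let $\Phi$ have rows $\phi_t^\top$, and let $E$ be the inverse of the lower triangular Cholesky factor of $I+\Phi\Phi^\top$. Then
$$EE^\top+(E\Phi)(E\Phi)^\top=I,$$
so $\|E\|\le1$ and $\|E\Phi\|\le1$. The leading $t\times t$ block of $E$ depends only on $\phi_1,\dots,\phi_t$. The diagonal entries $\rho_t$ of $E$ satisfy
$$\prod_{s\le t}\rho_s^{-2}=\det\Big(I+\sum_{s\le t}\phi_s\phi_s^\top\Big).\tag{1}$$
Hence $0<\rho_t<1$, and $f(E)$ is defined by its power series for every $f$ analytic in the disc.

**Lemma 1.** *Let $k$ be admissible with real coefficients and symbol $g$. Then*

- *(i) $\|g(E)-cI\|\le\sup|g-c|$;*
- *(ii) column $t$ of $g(E)$ has squared norm at most $\|k\|^2\log\rho_t^{-2}$;*
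- *(iii) $\|(I-g(E))\Phi\|\le b-a$.*

*Proof.* For $|z|=1$ let
$$\mathcal P(z)=I+\sum_{j\ge1}\big(\bar z^jE^j+z^j(E^\top)^j\big)=(I-zE^\top)^{-1}(I-E^\top E)(I-\bar zE)^{-1}\succeq0 .$$
We have $\int\mathcal P=I$, and $f(E)=\int f\mathcal P$ for bounded analytic $f$. By Cauchy–Schwarz,
$$\|f(E)x\|^2\le\int|f|^2\,\langle\mathcal Px,x\rangle .\tag{2}$$
This gives von Neumann's inequality $\|f(E)\|\le\sup|f|$, and hence (i).

Since $E$ is triangular, $\mathcal P_{tt}(z)=(1-\rho_t^2)/|1-\rho_tz|^2$. Therefore
$$|1-z|^2\,\mathcal P_{tt}(z)\le\frac{4(1-\rho_t)}{1+\rho_t}\le\log\rho_t^{-2},$$
where the last step is $\tanh s\le s$. Applying (2) to a coordinate vector gives (ii).

Finally, write $1-g(z)=zf(z)$. Then $\sup|f|=\sup|1-g|\le2r$, and $(I-g(E))\Phi=f(E)E\Phi$. This gives (iii). ∎

Take the optimal symbol and set $y=g(E)u$. This learner is causal, and it lies in the cone by (i). Its risk is $\|g(E)\|_F^2+\|(I-g(E))\Phi\theta\|^2$. Statements (ii), (iii) and equation (1) give the theorem. ∎

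## Appendix B. Proof of the lower bound in Theorem 2

We first replace the learner and the network by one deterministic matrix. Write $\mathbf 1$ for the vector of ones.

**Lemma 2.** *Fix $\varepsilon>0$. If a learner in $[a,b]$ has risk at most $R$ on $\Theta$, then there is a lower triangular $T\times T$ matrix $K$ with*
$$\|K-cI\|\le(1+\varepsilon)r,\qquad\sum_{s<t}K_{ts}^2\le(1+\varepsilon)^2\frac Rp,\qquad\|K\|_F^2+\|(K-I)\mathbf 1\|^2\le C_\varepsilon R .$$
*The constant does not depend on $T$ or on the learner. For a linear network one may take $\varepsilon=0$.*

*Proof.* Fix $\theta$ and the contexts. The map $u\mapsto y$ is Lipschitz. Let $G$ be its Jacobian averaged over the noise, and let $\beta_t=\mathbb E_\xi y_t-h_\theta(v_t)$. Then $G$ is lower triangular and $\|G-cI\|\le r$. Gaussian integration by parts gives $G_{ts}=\mathbb E_\xi[y_t\xi_s]$, so by Bessel's inequality
$$\|G\|_F^2+\|\beta\|^2\le\mathbb E_\xi\sum_t(y_t-h_\theta(v_t))^2.\tag{3}$$
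Also $\beta_t$ is Lipschitz in $\theta$, and almost everywhere
$$\nabla\beta_t=\sum_s(G-I)_{ts}\nabla h_\theta(v_s).\tag{4}$$

Now draw $\theta$ from a density $\pi$ that is the square of a smooth function supported in the interior of $\Theta$. Expectations below include $\theta$ and the contexts. Mollify $J_\theta^{-1}\nabla h_\theta(v)$ in $\theta$ and multiply by a constant close to one. This gives a field $q_\theta(v)$, bounded together with its $\theta$-derivative, such that
$$\mathbb E\,q_\theta^\top\nabla h_\theta=p,\qquad\mathbb E\,|J_\theta^{1/2}q_\theta|^2\le(1+\varepsilon)^2p .$$
For a linear network no mollification is needed. Put $X_t=J_\theta^{1/2}q_\theta(v_t)$ and $Y_t=J_\theta^{-1/2}\nabla h_\theta(v_t)$, and define
$$K_{ts}=\tfrac1p\,\mathbb E\big[G_{ts}\,X_t^\top Y_s\big].$$
This operation sends the identity matrix to itself. For $x,w\in\mathbb R^T$, apply $\|G-cI\|\le r$ to each of the $p$ coordinates and use Cauchy–Schwarz:
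$$|x^\top(K-cI)w|\le\frac rp\Big(\sum_tx_t^2\,\mathbb E|X_t|^2\Big)^{1/2}\Big(\sum_sw_s^2\,\mathbb E|Y_s|^2\Big)^{1/2}\le(1+\varepsilon)r\|x\|\|w\| .$$

For $s\ne t$, the vectors $X_t$ and $Y_s$ are independent given $\theta$, and $\mathbb E[Y_sY_s^\top\mid\theta]=I$. Hence $\mathbb E(X_t^\top Y_s)^2\le(1+\varepsilon)^2p$, and so $K_{ts}^2\le(1+\varepsilon)^2\,\mathbb EG_{ts}^2/p$. Boundedness gives $K_{tt}^2\le C_\varepsilon\mathbb EG_{tt}^2$. By (4) and integration by parts in $\theta$,
$$((K-I)\mathbf 1)_t=\tfrac1p\,\mathbb E\big[q_\theta(v_t)^\top\nabla\beta_t\big]=-\tfrac1p\,\mathbb E\Big[\beta_t\,\frac{\operatorname{div}_\theta(\pi q_\theta(v_t))}{\pi}\Big].$$
Its square is at most $C_\varepsilon\mathbb E\beta_t^2$, because $\int|\nabla\pi|^2/\pi<\infty$. Sum these bounds and use (3). ∎

Suppose that along a sequence of horizons there are learners with risk at most $(p\Lambda+o(1))\log T$. We must show that $\Lambda\ge V(a,b)$. Take $K$ from Lemma 2, put $\ell_T=\sum_{t\le T}1/t$, and define
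$$f_T(\zeta)=\frac1{\ell_T}\sum_{s\le t\le T}\frac{K_{ts}}{\sqrt{st}}\Big(\frac st\Big)^{\zeta},\qquad\operatorname{Re}\zeta\ge0 .$$

*The cone.* For real $\omega$ we have $f_T(i\omega)=x^*Kx/x^*x$ with $x_s=s^{-1/2+i\omega}$. Thus $|f_T-c|\le(1+\varepsilon)r$ on the imaginary axis. Since $s\le t$, the function $f_T$ is bounded in the half-plane, so the same bound holds throughout it. By Montel's theorem, a subsequence converges in the open half-plane to an analytic $f$ with this bound.

*The normalization.* We have
$$f_T(\tfrac12)-1=\frac1{\ell_T}\sum_t\frac{((K-I)\mathbf 1)_t}{t}=O(\ell_T^{-1/2}),$$
so $f(\frac12)=1$.

*The norm.* Let $\varphi(x)=\sum_j\alpha_je^{-\zeta_jx}$ be a finite sum with $\operatorname{Re}\zeta_j>0$. For $\operatorname{Re}w>0$ we have $\sum_{s<t}s^{-1}(s/t)^w\to1/w$. Expanding the square gives
$$\sum_{s<t}s^{-1}|\varphi(\log(t/s))|^2\longrightarrow\|\varphi\|_{L^2(0,\infty)}^2\qquad(t\to\infty).$$
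The diagonal of $K$ contributes $O(\ell_T^{-1/2})$ to $f_T$. Cauchy–Schwarz on the other entries therefore gives
$$\Big|\sum_j\alpha_jf(\zeta_j)\Big|\le(1+\varepsilon)\sqrt\Lambda\,\|\varphi\|_{L^2}.$$
By the Riesz representation theorem, $f$ is the Laplace transform of a function in $L^2(0,\infty)$ of squared norm at most $(1+\varepsilon)^2\Lambda$.

Expand that function in the orthonormal Laguerre basis $e^{-x/2}L_j(x)$, with coefficients $k_j$. The Laplace transform of the $j$-th basis function is $(1-z)z^j$, where $z=(\zeta-\frac12)/(\zeta+\frac12)$. Hence $f(\zeta)=(1-z)k(z)$, with
$$k(0)=1,\qquad|(1-z)k-c|\le(1+\varepsilon)r,\qquad\|k\|^2\le(1+\varepsilon)^2\Lambda .$$
A weak limit in $H^2$ as $\varepsilon\to0$ is admissible and has squared norm at most $\Lambda$. ∎

## Appendix C. Proof of the upper bound in Theorem 2

For linear networks the bound follows from Theorem 1, since the log-determinant is at most $p\log(1+TL^2)$. Assume now that $a<0$.

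We run a linear learner in a large space that nearly contains the model. While the data agree with a pilot estimate, we project its input and its output onto the $p$ tangent directions. When they disagree, we withdraw both projections together.

Mix the optimal symbol with a small proportion of the optimal symbol for $[0,b']$, where $1<b'<b$. This gives a bounded admissible $k$ with real coefficients such that $V'=\|k\|^2$ is as close to $V(a,b)$ as we wish and
$$r':=\max(|c|,\ \sup|g-c|)<r .$$
Below, $C$ and the constants in $O(\varepsilon)$ depend only on the network, the cone and $k$. We choose, in order, a small $\varepsilon$, a partition, a large integer $M$, a small $\eta$, and a large integer $m_0$.

### C.1 A finite-dimensional approximation

For a partition of the context space into cells $A_1,\dots,A_D$ of masses $P_i>0$, up to a null set, put
$$\psi_i=1_{A_i}/\sqrt{P_i},\qquad\mu(\theta)=\mathbb E[\psi h_\theta]\in\mathbb R^D,\qquad e_\theta=h_\theta-\psi^\top\mu(\theta).$$
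The gradients $\nabla h_\theta$ form a compact subset of $L^2(P)$. The functions $\theta\mapsto h_\theta(v)$ form a totally bounded subset of $C(\Theta)$. We can therefore choose the partition so that $|e_\theta|\le\varepsilon$ and $\mathbb E|\nabla e_\theta|^2\le\varepsilon^2$ for all $\theta\in\Theta$.

By condition 3 and compactness, $\theta\mapsto h_\theta$ has a Lipschitz inverse. For small $\varepsilon$ it follows that $|\theta-\theta'|\le C_0|\mu(\theta)-\mu(\theta')|$, with $C_0$ independent of $\varepsilon$, and that $\mu'(\theta)$ has rank $p$. Kirszbraun's extension theorem, followed by projection onto $\Theta$, gives a $C_0$-Lipschitz map $\vartheta:\mathbb R^D\to\Theta$ with $\vartheta(\mu(\theta))=\theta$.

Outside an event of probability exponentially small in $m$,
$$\sum_{t\le m}\big(e_\theta(v_t)-e_{\theta'}(v_t)\big)^2\le4\varepsilon^2m\,|\theta-\theta'|^2\quad\text{for all }\theta,\theta'\in\Theta.\tag{5}$$
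Indeed, the Lipschitz constant of $\theta\mapsto e_\theta(v)$ on a ball shrinking to $\theta_0$ converges boundedly, for almost every $v$, to $|\nabla e_{\theta_0}(v)|$. Cover $\Theta$ by finitely many balls on which its mean square is at most $2\varepsilon^2$, and apply Hoeffding's inequality to each. This proves (5) for nearby pairs. Subdividing the segment proves it for all pairs.

### C.2 A strictly causal matrix

Apply Lemma 1 to $n=\lceil M/\varepsilon^4\rceil$ rounds with the scalar feature $\phi_t=\varepsilon$. By (1), $1-\rho_t\le\varepsilon^2/(1+t\varepsilon^2)$. Since $k$ is bounded, the diagonal $(g(\rho_t))_t$ has Euclidean norm at most $C\varepsilon$. Deleting this diagonal from $g(E)$ leaves a strictly lower triangular matrix $G$. Its columns have norm at most $C\varepsilon$, and
$$\|G-cI\|\le r'+C\varepsilon,\quad\|(I-G)\mathbf 1\|\sqrt{M/n}\le C\varepsilon,\quad\|G\|_F^2\le V'\log M+C_\varepsilon .\tag{6}$$
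We let $G$ act on $(\mathbb R^D)^n$ as $G\otimes I$.

### C.3 The learner

Epoch $l=0,1,\dots$ consists of $n$ blocks of $m=m_0M^l$ rounds. In each block, mark the first $n_i=\lfloor(1-\varepsilon^2)mP_i\rfloor$ rounds whose context is in $A_i$, or all such rounds if there are fewer.

Define $U:(\mathbb R^D)^n\to\mathbb R^{nm}$ by $(Uw)_t=\psi(v_t)^\top w_j/\sqrt m$ on the marked rounds of block $j$, and by zero elsewhere. Then $\|U\|\le1$. The block statistics are
$$(\bar u_1,\dots,\bar u_n)=SU^\top u/\sqrt m,\qquad S=\operatorname{diag}(mP_i/n_i),$$
and $\|S-I\|\le2\varepsilon^2$ for large $m_0$. The pilot $\bar u_0$ is the mean of the $n$ statistics of the previous epoch, or zero in the first epoch. Put $\hat\theta=\vartheta(\bar u_0)$.

Let $\Pi_\theta$ be the orthogonal projection onto the range of $\mu'(\theta)$. Using a partition of unity, choose smooth symmetric matrices $0\preceq Q(\theta)\preceq I$ within $\eta$ of $I-\Pi_\theta$. Then choose a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$, equal to $1$ near zero, with
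$$s|\chi'(s)|\le\eta,\qquad s\chi(s)\operatorname{Lip}(Q)\le\eta .\tag{7}$$
This is possible because $\int_0 ds/s$ diverges. Set $N_0=0$ and
$$d_j=\bar u_j-\mu(\hat\theta),\qquad N_j=\max_{1\le i\le j}|d_i|,\qquad B_j=I-\chi(N_j)Q(\hat\theta),$$
$$w_j=\mu(\hat\theta)+B_{j-1}\sum_{1\le i<j}G_{ji}B_id_i .\tag{8}$$

In block $j$ the learner outputs $\sqrt m\,(Uw)_t$ plus the correction
$$\Gamma_t(w_j)=e_{\vartheta(w_j)}(v_t)+1_{\{t\text{ unmarked}\}}\,\psi(v_t)^\top w_j .$$
The correction is included only while the map $w\mapsto(\Gamma_s(w))_s$, over the rounds $s\le t$ of the block, has Lipschitz constant at most $2(C_0+1)\varepsilon\sqrt m$. This test depends only on the contexts seen so far. The output in block $j$ uses only signals from earlier blocks.

### C.4 The cone condition

Fix any context sequence and move $u$ along a segment. All the quantities above are Lipschitz along it. Dots denote their derivatives, which exist almost everywhere.

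The derivative $\tau$ of $\mu(\hat\theta)$ satisfies $|\tau|\le C|\dot{\bar u}_0|$. It lies in the range of $\mu'(\hat\theta)$, so $|B_j\tau-\tau|\le\eta|\tau|$. In the derivative of (8), each $\dot B_j$ multiplies a vector of length $O_n(N_j)$. By (7),
$$N_j\|\dot B_j\|\le C\eta\big(\|\dot{\bar u}\|+|\dot{\bar u}_0|\big).$$
Write $B=\operatorname{diag}(B_1,\dots,B_n)$ and $B_-=\operatorname{diag}(B_0,\dots,B_{n-1})$. Then
$$\dot w=B_-GB\,\dot{\bar u}+((I-G)\mathbf 1)\otimes\tau+O_n(\eta)\big(\|\dot{\bar u}\|+|\dot{\bar u}_0|\big).$$

The numbers $\chi(N_j)$ are nonincreasing, so their total variation is at most one. The column bound for $G$ then gives $\|G(B-B_-)\|\le C\varepsilon$. Also $\sqrt m\,|\dot{\bar u}_0|\le C\sqrt{M/n}\,\|\dot u_{\rm prev}\|$, where $u_{\rm prev}$ is the input of the previous epoch. The corrections contribute at most $C\varepsilon\sqrt m\,\|\dot w\|$ to $\|\dot y\|$. Using (6) and taking $\eta$ small, we obtain on each epoch
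$$\dot y=AGA^\top\dot u+O(\varepsilon)\big(\|\dot u\|+\|\dot u_{\rm prev}\|\big),\qquad A=UB_-,\quad\|A\|\le1 .$$

The matrix $W=[A,\ (I-AA^\top)^{1/2}]$ satisfies $WW^\top=I$, and
$$AGA^\top-cI=W\operatorname{diag}(G-cI,\,-cI)\,W^\top .$$
This has norm at most $r'+C\varepsilon$. Combining the epochs in $\ell_2$ gives
$$\|\dot y-c\dot u\|\le(r'+C\varepsilon)\|\dot u\|\le r\|\dot u\|$$
for small $\varepsilon$. Integration along the segment proves the cone condition. If $T$ falls inside an epoch, extend the perturbation by zero and use causality.

### C.5 The risk

Consider an epoch after the first. Condition on cell labels for which all quotas $n_i$ are filled, in this epoch and the previous one. Then $\bar u_j=\mu(\theta)+Z_j/\sqrt m$. The $Z_j$ are independent, centered and uniformly sub-Gaussian, with covariance at most $(1+C\varepsilon^2)I$. In the same way, $m\,\mathbb E|\hat\theta-\theta|^2\le CDM/n$.

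Put $\kappa=\mu(\hat\theta)-\mu(\theta)$. By (5) and Hoeffding's inequality, the following hold outside an event of probability exponentially small in $m$, uniformly in $\theta$:

- all quotas are filled and all corrections are included;
- $\chi(N_n)=1$;
- $\|I-Q(\hat\theta)-\Pi_\theta\|\le2\eta$ and $|(I-\Pi_\theta)\kappa|\le\eta|\hat\theta-\theta|$.

The outputs are bounded by a constant, independent of $m$, times $1+\max|u_t|$, with the maximum taken over the epoch. The exceptional event therefore contributes $o(1)$ to the risk of the epoch.

Off that event, $h_\theta(v_t)$ is exactly the output that $w_j=\mu(\theta)$ would produce. The error vector of the epoch thus has norm at most $(1+C\varepsilon)\sqrt m\,\|w-\mathbf 1\otimes\mu(\theta)\|$. By (8),
$$\sqrt m\,(w_j-\mu(\theta))=\Pi_\theta(GZ)_j+((I-G)\mathbf 1)_j\sqrt m\,\kappa+O_n(\eta)\big(\|Z\|+\sqrt m\,|\hat\theta-\theta|\big).$$
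Take the mean square norm over all $j$. The first term contributes at most $(1+C\varepsilon)\sqrt p\,\|G\|_F$. The second contributes at most $C\varepsilon\sqrt D$, by (6). The third contributes at most $1$ for small $\eta$.

Since $M$ was chosen large after $\varepsilon$ and $D$, every sufficiently late epoch has risk at most $(1+C\varepsilon)\,pV'\log M$. There are $\log T/\log M+O(1)$ epochs up to time $T$. Let $\varepsilon\to0$ and then $V'\to V(a,b)$. ∎

## Appendix D. Proof of Theorem 3

Every admissible $k$ has $\|k\|^2\ge|k(0)|^2=1$, with equality only for $k\equiv1$. That function is admissible exactly when $b\ge2$. Assume from now on that $1<b<2$, so that $c<1$.

*Existence of $\lambda$.* On the circle,
$$|F_\lambda|^2=c^2+\lambda(\lambda-c)|1-z|^2 .$$
The quantity $(\lambda-c)O_\lambda(0)$ is continuous in $\lambda$. At $\lambda=1$ it is less than $1-c$, because $|F_1(-1)|=2-c>r$. By Jensen's formula it equals
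$$\frac{\lambda-c}{\max(\lambda,\lambda-c)}\exp\int\log\min(|F_\lambda|,r),$$
which tends to $r>1-c$ as $\lambda\to\infty$. So a solution exists. Fix it and drop the subscript.

*Admissibility.* Both $O$ and $1/O$ are bounded and have real coefficients. If $a<0$, then $\log|O|$ is even and vanishes on an arc around $1$. The integral formula for $\log O$ then shows that $O$ is analytic at $1$, with $O(1)=1$. If $a=0$, then $c=r$ and $O=c/(\lambda-(\lambda-c)z)$, which has the same two properties. Thus $g=c+FO$ is analytic at $1$ and vanishes there, and $k=g/(1-z)$ is bounded. Moreover $k(0)=1$ and $|g-c|\le r$.

*Optimality.* Let $k+f$ be admissible, so that $f(0)=0$. On the circle,
$$k-\lambda=\frac{F(O-1)}{1-z},\qquad O-1=(1/\bar O-1)-(|O|^{-2}-1)O,\qquad z\bar F=(\lambda-c)z-\lambda .$$
Since $\langle f,k\rangle=\langle f,k-\lambda\rangle$, these identities give
$$\langle f,k\rangle=\int f\,\big((\lambda-c)z-\lambda\big)\frac{1/O-1}{z-1}\;-\;\int\frac{|O|^{-2}-1}{|1-z|^2}\,(1-z)f\,\overline{FO}.$$
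The first integrand is in $H^2$ and vanishes at zero, so its integral is zero. The weight in the second is bounded and nonnegative. Where it is positive, $|FO|=r$ and $|FO+(1-z)f|\le r$, so $\operatorname{Re}\big((1-z)f\,\overline{FO}\big)\le0$. Hence $\operatorname{Re}\langle f,k\rangle\ge0$, and
$$\|k+f\|^2\ge\|k\|^2+\|f\|^2 .$$

*The two formulas.* For $a=0$ we get $\lambda=c^2/(2c-1)$ and $k=1/(1-\frac{2-b}{b}z)$. Its squared norm is $b^2/(4(b-1))$.

For $a=-b$, the function $k=\lambda O$ is outer. Define $\alpha$ by $2\lambda\sin\alpha=b$. For $0<s<\pi/2$,
$$|k(e^{2is})|=\frac{b}{2\max(\sin\alpha,\sin s)} .$$
Since $\int\log|k|=0$ and $\int_0^{\pi/2}\log(2\sin s)\,ds=0$,
$$\frac\pi2\log b=\int_0^\alpha\log\frac{\sin\alpha}{\sin s}\,ds=\int_0^\alpha s\cot s\,ds .$$
Integrating $|k|^2$ gives $\|k\|^2=\frac{b^2}{2\pi}\big(\alpha/\sin^2\alpha+\cot\alpha\big)$. ∎

## Appendix E. Proof of Theorem 4

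*The cases $a>0$ and $b<1$.* The learner $y=cu$ has risk $O(T)$. For the lower bound, use Lemma 2 with small $\varepsilon$. If $a>0$, then $K_{tt}\ge a-\varepsilon r>0$ for all $t$. If $b<1$, then $\|(K-I)\mathbf 1\|\ge(1-b-\varepsilon r)\sqrt T$. Either inequality forces a risk of order $T$.

*The lower bound for $b=1$.* Take $K$ from Lemma 2 with $\varepsilon=0$. Put $e=(K-I)\mathbf 1$ and $\Sigma=\|K\|_F^2+\|e\|^2$. Let $x$ be the indicator of the first $\tau$ rounds. Since $1-c=r$, the vector $(K-cI)x$ equals $rx+e$ on those rounds. Its total squared norm is at most $r^2\tau$. Hence
$$\sum_{t>\tau}(Kx)_t^2\le2r\sqrt{T\Sigma}.$$
On the window $W=\{\tau+1,\dots,\tau+m\}$ we have $\mathbf 1_W=(Kx)_W+K_{WW}\mathbf 1_W-e_W$. Therefore
$$m\le3\big(2r\sqrt{T\Sigma}+m\|K_{WW}\|_F^2+\|e_W\|^2\big).$$
Sum over $\lfloor T/m\rfloor$ disjoint windows, with $m=\lfloor T^{2/3}\rfloor$. This gives $T\le C(T^{5/6}\sqrt\Sigma+T^{2/3}\Sigma)$. So $\Sigma$, and with it the risk, is at least a constant times $T^{1/3}$.

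*The upper bound for $b=1$.* We use an implicit LMS rule on shrinking features. Put $\eta_t=t^{-2/3}$, $\psi_t=\sqrt{\eta_t}\,\phi(v_t)$ and $x_1=0$, and set
$$x_{t+1}=(I+\psi_t\psi_t^\top)^{-1}(x_t+\psi_tu_t),\qquad y_t=\psi_t^\top x_{t+1}.$$
Then $x_{t+1}-x_t=\psi_t(u_t-y_t)$, so $|x_{t+1}|^2-|x_t|^2\le2y_t(u_t-y_t)$. Summing gives $\|y-u/2\|\le\|u\|/2$. The learner is linear in $u$, so it lies in the cone $[0,1]$, and hence in $[a,1]$.

Let $\epsilon_t=x_t-t^{1/3}\theta$ and $\epsilon_t'=x_{t+1}-t^{1/3}\theta$. Then $\epsilon_t'=(I+\psi_t\psi_t^\top)^{-1}(\epsilon_t+\psi_t\xi_t)$. For any vectors $\psi$ and $w$,
$$|(I+\psi\psi^\top)^{-1}w|^2\le|w|^2-\frac{(\psi^\top w)^2}{1+|\psi|^2}.$$
The context $v_t$ and the noise $\xi_t$ are independent of $\epsilon_t$. With $2\kappa=\lambda_{\min}(J)/(1+L^2)$, it follows that
$$\mathbb E|\epsilon_t'|^2\le(1-2\kappa\eta_t)\,\mathbb E|\epsilon_t|^2+L^2\eta_t .$$
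Also $|\epsilon_{t+1}-\epsilon_t'|\le|\theta|\eta_t/3$. Young's inequality with weight $\kappa\eta_t$ gives
$$\mathbb E|\epsilon_{t+1}|^2\le(1-\kappa\eta_t)\,\mathbb E|\epsilon_t|^2+C\eta_t .$$
Both second moments are therefore bounded, uniformly in $t$ and $\theta\in\Theta$. The error in round $t$ is $\psi_t^\top\epsilon_t'$, with mean square $O(t^{-2/3})$. Summing over $t$ gives $O(T^{1/3})$. ∎
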